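# Generalised Stable Partitions Without Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glitzner and Manlove extended Tan's theory of stable partitions to the Stable Fixtures problem, in which $n$ agents have strict, complete preferences and integer capacities. They showed that a *generalised stable partition* (GSP) always exists and can be found in $O(n^3)$ time, and that all GSPs of an instance share their odd cycles. These cycles decide whether a stable matching exists, and they yield a near-feasible one when it does not.

We give a short, self-contained proof of these results, with the same running time. Every agent narrows an interval around a cutoff in its preference list. If capacities may be exceeded by $1/(n+1)$, then double counting shows that the narrowing never gets stuck, and the excess can be rounded away afterwards. The invariance of the odd cycles follows from one vanishing sum of non-negative terms. The proof uses no rotations, no fixed-point theorem and no reduction to the one-to-one case.

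**Keywords:** Stable Fixtures, Stable Roommates, Generalised Stable Partition, Cutoffs

## 1 Introduction

Gale and Shapley [10] proved that two-sided markets admit stable matchings, and observed that this can fail when any two agents may be paired. The latter setting is the Stable Roommates problem (SR). Irving [14] showed how to recognise its solvable instances efficiently. Tan [16, 17] then explained the unsolvable ones: every instance has a *stable partition*, all of its stable partitions have the same odd cycles, and odd cycles of length at least 3 are the only obstruction to a stable matching.

In the Stable Fixtures problem (SF) of Irving and Scott [15], an agent may have several partners. Glitzner and Manlove [11] introduced *generalised stable partitions* (GSPs) for this model and carried Tan's theory over to them. Their proofs translate GSPs into stable half-matchings and then appeal to theorems of Fleiner [8, 9]. Those theorems rest in turn on Scarf's Lemma, on a reduction to SR, and on an extension of Irving's algorithm to choice functions.

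This paper proves the same results directly from the definitions.

### 1.1 Contributions

We give a new proof of the existence, computation, invariance and near-feasibility results of [11], which are collected in Theorem 2.3. The hypotheses and time bounds are those of [11], and no external result is used. Two arguments account for the simplification.

- **Existence and computation.** We run a proposal process in which every agent may exceed its capacity by a small amount $\delta$. Without this tolerance the process can stall, and Irving-type algorithms then have to find and eliminate rotations. With it, a further step is always available (Lemma 4.1). Taking $\delta=1/(n+1)$ and rounding gives a GSP in $O(n^3)$ time. To our knowledge, this way of avoiding rotations is new, even for SR.
- **Invariance.** We compare two GSPs by recording whether each agent's cutoff rises, falls or stays the same. A single identity shows that the fixed points agree and that non-zero signs alternate around every cycle of length at least 3 (Theorem 5.1). This replaces both of the invariance theorems that [11] imports.

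### 1.2 Structure of the Paper

Section 2 states the theorem and reviews earlier proofs. Section 3 describes GSPs by cutoffs, and Section 4 computes a GSP. Section 5 treats odd cycles, solvability and near-feasibility, and also recovers the correspondence with stable half-matchings. Section 6 concludes.

## 2 Background

### 2.1 Stable Fixtures and Generalised Stable Partitions

**Definition 2.1 (SF instance).** An *instance* $I=(A,\succ,c)$ has agents $A=\{a_1,\dots,a_n\}$. Agent $a_i$ has an integer capacity $1\le c_i\le n-1$ and a strict ranking $\succ_i$ of all other agents, to which we append $a_i$ itself in last place.

A *matching* $M$ is a set of pairs of agents in which each $a_i$ occurs at most $c_i$ times. A pair outside $M$ *blocks* $M$ if each of its two members has spare capacity or prefers the other member to one of its partners. A matching with no blocking pair is *stable*, and $I$ is *solvable* if it has a stable matching.

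A *cycle* is a cyclic permutation of a non-empty subset of $A$, so each of its agents has a successor and a predecessor in it. Cycles of length 1 and 2 are *fixed points* and *transpositions*. We call all other cycles *long*.

**Definition 2.2 (GSP [11, Definition 3.1]).** A *GSP* is a collection $\Pi$ of cycles, in which only fixed points may be repeated, such that

- **(F1)** in each cycle, each agent weakly prefers its successor to its predecessor;
- **(F2)** if two distinct agents each strictly prefer the other to one of their own predecessors, then their transposition belongs to $\Pi$;
- **(F3)** each $a_i$ lies in exactly $c_i$ cycles;
- **(F4)** for $i\ne j$, the number of cycles sending $a_i$ to $a_j$ plus the number sending $a_j$ to $a_i$ is at most 2.

When all capacities are 1, these are Tan's stable partitions. The following statement combines Corollary 4.3 and Theorems 4.4, 5.4, 5.8 and 5.13 of [11].

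**Theorem 2.3 ([11]).** *Let $I=(A,\succ,c)$ be an SF instance with $n$ agents.*

- **(a)** *$I$ has a GSP, and one can be computed in $O(n^3)$ time.*
- **(b)** *All GSPs of $I$ have the same cycles of odd length, where fixed points are counted with multiplicity.*
- **(c)** *$I$ is solvable if and only if no GSP of $I$ has an odd long cycle.*
- **(d)** *If a GSP has $q$ odd long cycles, then $q\le n/3$. Given this GSP, one can find in $O(n^2)$ time capacities $c'_i\in\{c_i-1,c_i,c_i+1\}$ and a stable matching of $(A,\succ,c')$, such that*
$$\sum_i|c'_i-c_i|=q\qquad\text{and}\qquad\sum_i(c'_i-c_i)=q\bmod 2.$$

As in [11], a modified capacity in (d) may be zero.

### 2.2 Earlier Proofs and Related Ideas

The existence proofs that we know of, for SR or its generalisations, take one of three routes.

1. **Scarf's Lemma.** Aharoni and Fleiner [1] use it for SR, and Fleiner [8] uses it with capacities. The deduction is short, but the difficulty lies in the lemma, which supplies no polynomial time bound.
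2. **Rotations.** Tan [16] and Fleiner [9] extend Irving's algorithm. Dean and Munshi [7] and, recently, Karzanov [13] study the rotations of a symmetric bipartite copy of the instance. These proofs must show that rotations can be found and safely eliminated, and must treat separately those that produce odd cycles.
3. **Incremental repair.** Tan and Hsueh [18] and Biró and Fleiner [3] enlarge the instance step by step. They must analyse proposal sequences that return to themselves.

Closest to our argument is the second route, since the two counters in Algorithm 1 can be read as the loads of an agent's two bipartite copies. We need none of the structure theory of that bipartite instance. Near-feasibility in SF was also studied by Csáji [6], who starts from an exact fractional solution. We obtain a slightly infeasible solution first and derive the exact one from it.

Several of our ingredients are familiar. Cutoffs are a standard description of two-sided stable matchings; see Azevedo and Leshno [2]. Moving a lower and an upper solution together until they meet recalls the double greedy algorithm of Buchbinder et al. [4]. The count of fractional entries in Lemma 4.3 is the usual half-integrality argument (compare [1]). The signed sum in Theorem 5.1 expresses the classical opposition of interests between partners [12], in the manner of $\ell_1$ estimates for order-preserving maps [5]. Finally, the first paragraph of the proof of Lemma 3.3 and the splitting of cycles in Lemma 5.2 follow [11, 17]. We prove both in full.

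## 3 From Generalised Stable Partitions to Cutoffs

To represent unused capacity, give each agent $a_i$ its own $c_i$ *slots*. An *entry* is either a pair of agents, whose *ends* are its two members, or a slot, whose only end is its owner.

The *list* $E_i$ of $a_i$ consists of its $n-1$ pairs, best first, followed by its slots. It has length $\ell_i=n-1+c_i$. Let $r_i(e)\in\{1,\dots,\ell_i\}$ be the position of $e$ in $E_i$, and abbreviate $r_i(\{a_i,a_j\})$ to $r_i(a_j)$.

**Definition 3.1 (Cutoffs).** A *cutoff vector* $t$ gives each agent a real number $t_i\in[0,\ell_i]$. Agent $a_i$ *accepts* the first $t_i$ units of its list. That is, it accepts the fraction
$$\min\{1,\max\{0,\;t_i-r_i(e)+1\}\}$$
of each $e\in E_i$. The *weight* $w_t(e)$ is the smallest fraction of $e$ accepted by an end of $e$. The *load* of $a_i$ is $L_i(t)=\sum_{e\in E_i}w_t(e)$.

All weights and loads are non-decreasing in every cutoff. Moving one cutoff by $\delta$ changes any load by at most $\delta$.

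**Example 3.2.** Take three agents of capacity 1, where the first choices of $a_1,a_2,a_3$ are $a_2,a_3,a_1$, respectively. If all cutoffs are $3/2$, then all pairs have weight $1/2$, all slots have weight 0, and all loads are 1. This describes the GSP $(a_1\;a_2\;a_3)$.

Every GSP $\Pi$ has such a description. Let $f_i$ be the number of fixed points of $a_i$ in $\Pi$, and let $p_i$ be its worst predecessor. Thus $p_i=a_i$ exactly when $f_i>0$.

Define weights $w_\Pi$ as follows. A pair gets half of the sum in (F4). The first $f_i$ slots of $a_i$ get weight 1, and its other slots get weight 0. By (F3), the total weight on $E_i$ is $c_i$.

**Lemma 3.3.** *The long cycles of a GSP $\Pi$ are pairwise disjoint. Moreover, there is a cutoff vector $t$ with $w_t=w_\Pi$ such that, whenever a long cycle sends $a_i$ to $a_j$,*
$$t_i\ge r_i(a_j)\qquad\text{and}\qquad t_j=r_j(a_i)-\tfrac12.\tag{1}$$

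*Proof.* Suppose that a long cycle sends $a_i$ to $a_j$. Then $a_j\succ_i p_i$ by (F1), and $(a_i\;a_j)\notin\Pi$ by (F4). So (F2) forces $a_i=p_j$. A long cycle can therefore be recovered from any of its agents by following worst predecessors. Hence long cycles are disjoint, and their agents have no fixed points.

Set
$$t_i=\begin{cases}n-1+f_i&\text{if }f_i>0,\\ r_i(p_i)-\frac12&\text{if $a_i$ lies in a long cycle},\\ r_i(p_i)&\text{otherwise.}\end{cases}$$
Then (1) holds, and $w_t$ agrees with $w_\Pi$ on slots and on consecutive pairs of long cycles.

If $(a_i\;a_j)\in\Pi$, then $a_j\succeq_i p_i$, and by (F4) this preference is strict when $a_i$ lies in a long cycle. So $a_i$ accepts the whole pair. The same holds for $a_j$, and the weight is 1.

In any remaining pair, neither agent is a predecessor of the other. By (F2), one of them ranks the other strictly below its own worst predecessor, so the weight is 0. ∎

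## 4 Computing a Generalised Stable Partition

We first find cutoffs whose loads are almost equal to the capacities, and then round the weights.

### 4.1 Narrowing the Cutoffs

We keep two cutoff vectors $s\le t$. Write $(s_i,t_{-i})$ for $t$ with its $i$th coordinate replaced by $s_i$, and similarly $(t_i,s_{-i})$. Define
$$\mathrm{out}_i=L_i(s_i,t_{-i}),\qquad \mathrm{in}_i=L_i(t_i,s_{-i}).$$
Informally, $a_i$ proposes down to position $s_i$ and holds proposals down to position $t_i$.

A pair $\{a_i,a_j\}$ contributes the same amount to $\mathrm{out}_i$ as to $\mathrm{in}_j$. A slot of $a_i$ contributes no more to $\mathrm{out}_i$ than to $\mathrm{in}_i$. Therefore
$$\sum_i\mathrm{out}_i\le\sum_i\mathrm{in}_i.\tag{2}$$

> **Algorithm 1.** $\mathtt{Narrow}(I,K)$
>
> **Input:** an SF instance $I$ and a positive integer $K$.
> **Output:** a cutoff vector.
>
> 1. Set $\delta\gets1/K$. Set $s_i\gets0$ and $t_i\gets\ell_i$ for all $i$.
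> 2. While possible, apply one of these rules to an agent with $s_i<t_i$:
>    - if $\mathrm{out}_i\le c_i$, increase $s_i$ by $\delta$;
>    - if $\mathrm{in}_i>c_i$, decrease $t_i$ by $\delta$.
> 3. Return $t$.

**Lemma 4.1.** *Algorithm 1 runs in $O(Kn^2)$ time, and its output satisfies $c_i\le L_i(t)\le c_i+1/K$ for all $i$.*

*Proof.* All cutoffs and loads are multiples of $\delta$, so $s\le t$ throughout. We claim that
$$\mathrm{out}_i\le c_i+\delta\qquad\text{and}\qquad\mathrm{in}_i\ge c_i\qquad\text{for all }i\tag{3}$$
also holds throughout. Initially $\mathrm{out}_i=0$, and the slots give $\mathrm{in}_i=c_i$. The value $\mathrm{out}_i$ can rise only when $s_i$ is increased, and it then rises by at most $\delta$ from at most $c_i$. The value $\mathrm{in}_i$ can fall only when $t_i$ is decreased, and it then falls by at most $\delta$ from at least $c_i+\delta$. This proves (3).

Each step reduces $\sum_i(t_i-s_i)$ by $\delta$, so the algorithm stops after at most $2Kn^2$ steps. At that moment:

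- if $s_i<t_i$, then $\mathrm{out}_i>c_i\ge\mathrm{in}_i$, because neither rule applies;
- if $s_i=t_i$, then $\mathrm{out}_i=L_i(t)\ge L_i(s)=\mathrm{in}_i$.

By (2), the first case cannot occur. Hence $s=t$, so $\mathrm{out}_i=\mathrm{in}_i=L_i(t)$, and (3) gives the stated bounds.

A step affects only one entry, and so changes at most two of the values $\mathrm{out}_i,\mathrm{in}_i$. We store these values, a table of ranks, and a list of the agents to which a rule applies. After $O(n^2)$ preparation, each step then takes constant time. ∎

**Example 4.2.** The table shows one run on Example 3.2 with $K=4$. At each stage shown, the three agents have the same values.

| Stage | $s_i$ | $t_i$ | $\mathrm{out}_i$ | $\mathrm{in}_i$ |
|---|---|---|---|---|
| Start | 0 | 3 | 0 | 1 |
| After raising $s$ | 5/4 | 3 | 5/4 | 9/4 |
| After lowering $t$ | 5/4 | 7/4 | 1 | 1 |
| After raising $s$ | 3/2 | 7/4 | 5/4 | 5/4 |
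| After lowering $t$ | 3/2 | 3/2 | 1 | 1 |

If the first rule required $\mathrm{out}_i<c_i$, the process would stall at $s_i=1$ and $t_i=2$. This is where the first phase of Irving's algorithm ends.

### 4.2 Rounding the Weights

Call an entry *full* if its weight is 1, *positive* if its weight is non-zero, and *fractional* if it is positive but not full.

**Lemma 4.3.** *From a cutoff vector $t$ with $\sum_i|L_i(t)-c_i|<1$, a GSP can be constructed in $O(n^2)$ time.*

*Proof.* Start with the weights $w_t$, and put $k_i=\lceil t_i\rceil$. Definition 3.1 gives two properties:

- **(R1)** a positive entry $e$ has $r_i(e)\le k_i$ at every end $a_i$;
- **(R2)** an entry $e$ that is not full has $r_i(e)\ge k_i$ at some end $a_i$.

Both remain true when fractional weights are changed to 0 or 1. Together they show that each fractional entry has an end with $r_i(e)=k_i$. Choose one such end as its *head*. Distinct fractional entries have distinct heads.

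*Rounding.* While possible, apply one of these operations to an agent $a_i$ that has a fractional entry:

- if $a_i$ has at least $c_i$ full entries, round all its fractional entries down to 0;
- if $a_i$ has at most $c_i$ positive entries, round all its fractional entries up to 1.

Either operation moves the load of $a_i$ towards $c_i$ without passing it. The other loads change by at most the same amount in total, since each entry has at most one other end. So the total distance between loads and capacities stays below 1. There are at most $n$ fractional entries, hence at most $n$ operations. If we keep counts of full and positive entries, each operation can be found and performed in $O(n)$ time.

*What remains.* An agent $a_i$ with no fractional entry now has an integer load, so it has exactly $c_i$ full entries. Let $B$ be the set of the other agents. Each $a_i\in B$ has fewer than $c_i$ full entries and more than $c_i$ positive entries, so it has at least two fractional entries.

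On the other hand, the heads are distinct members of $B$. So there are at most $|B|$ fractional entries, each with at most two ends. Equality must hold throughout: all fractional entries are pairs, and each $a_i\in B$ is an end of exactly two and the head of exactly one. It follows that each $a_i\in B$ has $c_i-1$ full entries. Directed towards their heads, the fractional pairs form disjoint long cycles covering $B$.

*The GSP.* Let $\Pi$ consist of these cycles, a transposition for each full pair, and a fixed point for each full slot. Then (F3) and (F4) hold. In a long cycle, the predecessor of $a_i$ has position $k_i$, so (R1) gives (F1).

If $a_i$ prefers $a_j$ to one of its predecessors, then $r_i(a_j)<k_i$ by (R1). If also $r_j(a_i)<k_j$, then the pair is full by (R2). This is (F2). ∎

**Proof of Theorem 2.3(a).** Run Algorithm 1 with $K=n+1$. This takes $O(n^3)$ time and gives $\sum_i|L_i(t)-c_i|\le n/(n+1)<1$. Now apply Lemma 4.3. ∎

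## 5 Structural Results

### 5.1 Invariance of Odd Cycles

The next statement is Theorem 2.3(b).

**Theorem 5.1.** *Any two GSPs $\Pi,\Pi'$ of an SF instance have the same fixed points, with multiplicity, and the same odd long cycles.*

*Proof.* Take cutoff vectors $t,t'$ for $\Pi,\Pi'$ from Lemma 3.3. Let $\sigma_i\in\{-1,0,1\}$ be the sign of $t'_i-t_i$, and let $\sigma(e)$ be the sum of the signs of the ends of $e$. Since $L_i(t)=L_i(t')=c_i$,
$$0=\sum_i\sigma_i\bigl(L_i(t')-L_i(t)\bigr)=\sum_e\sigma(e)\bigl(w_{t'}(e)-w_t(e)\bigr).$$
An entry has at most two ends. So if $\sigma(e)>0$, then no end of $e$ has lowered its cutoff, and if $\sigma(e)<0$, then no end has raised it. Every term on the right is therefore non-negative, and must vanish:
$$w_{t'}(e)=w_t(e)\quad\text{whenever }\sigma(e)\ne0.\tag{4}$$

A slot with $\sigma(e)=0$ also keeps its weight, because its owner's cutoff is unchanged. Thus all slots keep their weights, and the fixed points agree.

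Now let a long cycle $C$ of $\Pi$ send $a_i$ to $a_j$, and put $e=\{a_i,a_j\}$. By (1), under $t$ agent $a_i$ accepts all of $e$ and agent $a_j$ accepts half of it.

- If $\sigma_j=-1$, then the weight of $e$ falls, so $\sigma_i=1$ by (4).
- If $\sigma_j=1$ and $\sigma_i\ge0$, then the weight of $e$ rises, contrary to (4). So $\sigma_j=1$ implies $\sigma_i=-1$.

A single non-zero sign on $C$ therefore forces the signs to alternate all the way around $C$.

If $C$ is odd, it follows that $t'$ agrees with $t$ on $C$. Each consecutive pair of $C$ then has weight $1/2$ in $\Pi'$, so it is consecutive in a long cycle of $\Pi'$. By (1), it has the same direction there. As the long cycles of $\Pi'$ are disjoint, $C\in\Pi'$. Exchanging $\Pi$ and $\Pi'$ completes the proof. ∎

### 5.2 Solvability and Near-Feasible Stable Matchings

Parts (c) and (d) come from one construction.

**Lemma 5.2.** *Let $\Pi$ be a GSP of $(A,\succ,c)$. Obtain $c'$ by choosing one agent in each odd long cycle and changing its capacity by $+1$ or $-1$, arbitrarily. Then a stable matching of $(A,\succ,c')$ can be constructed from $\Pi$ in $O(n^2)$ time.*

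*Proof.* Put the pairs of all transpositions into $M$. Write each long cycle as $(b_1\;\dots\;b_k)$, where $b_k$ is the chosen agent if $k$ is odd. Add the following pairs:

- $\{b_1,b_2\},\{b_3,b_4\},\dots,\{b_{k-1},b_k\}$, if $k$ is even;
- $\{b_1,b_2\},\{b_3,b_4\},\dots,\{b_{k-2},b_{k-1}\}$, if the capacity of $b_k$ was lowered;
- $\{b_k,b_1\},\{b_2,b_3\},\dots,\{b_{k-1},b_k\}$, if it was raised.

This takes one pass through $\Pi$, whose total length is $\sum_i c_i<n^2$. By (F3), (F4) and the disjointness of long cycles, each $a_i$ has exactly $c'_i-f_i$ partners. Each partner is a predecessor or successor of $a_i$, so by (F1) it is at least as good as $p_i$.

Suppose that $\{a_i,a_j\}$ blocks $M$. If $a_i$ has spare capacity, then $f_i>0$ and $p_i=a_i$. Otherwise $a_i$ prefers $a_j$ to a partner. In both cases $a_j\succ_i p_i$, and likewise $a_i\succ_j p_j$. By (F2), the pair is a transposition of $\Pi$. It therefore belongs to $M$, a contradiction. ∎

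**Proof of Theorem 2.3(c).** A GSP exists by (a). If it has no odd long cycle, then Lemma 5.2 gives a stable matching with $c'=c$.

Conversely, write a stable matching as a collection of transpositions, and add a fixed point for each unused unit of capacity. Conditions (F1), (F3) and (F4) are immediate, and (F2) says that no pair blocks. This GSP has no long cycle, so by (b) no GSP has an odd long cycle. ∎

**Proof of Theorem 2.3(d).** The $q$ odd long cycles are disjoint, so $q\le n/3$. Apply Lemma 5.2 with the changes $+1,-1,+1,\dots$ in turn. ∎

### 5.3 Stable Half-Matchings

The proof of Theorem 2.3 is now complete. It did not need the correspondence with stable half-matchings [11, Theorem 4.1], but that also follows from our lemmas.

A *stable half-matching* gives each pair a weight in $\{0,\frac12,1\}$, with total at most $c_i$ at each $a_i$. In addition, every pair $e$ of weight below 1 must have an end $a_i$ whose pairs at least as good as $e$ have total weight $c_i$.

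**Corollary 5.3.** *The stable half-matchings of an SF instance are exactly the restrictions to pairs of the weights $w_\Pi$, where $\Pi$ ranges over its GSPs.*

*Proof.* Write $w_\Pi=w_t$ using Lemma 3.3. A pair $e$ that is not full has an end with $t_i<r_i(e)$. All later entries of $E_i$ then have weight 0, while $L_i(t)=c_i$. This is the stability condition.

Conversely, extend a stable half-matching $w$ by filling each agent's slots in order until its load equals its capacity. Put $t_i=r_i(g)-1+w(g)$, where $g$ is the last positive entry of $E_i$. Then $a_i$ accepts at least $w(e)$ of each $e\in E_i$, and exactly $w(e)$ if all later entries have weight 0. Every entry that is not full has an end at which all later entries have weight 0, so $w_t=w$.

Since the loads equal the capacities, neither rounding operation of Lemma 4.3 applies. The GSP constructed there thus has the same full and fractional pairs as $w$. ∎

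## 6 Conclusion

We have derived the main theorem on generalised stable partitions from the inequality (2), a rounding step and the identity behind (4). Taking all capacities equal to 1 gives a proof of Tan's theorem on the existence of stable partitions and the invariance of their odd cycles.

Our running time matches the $O(n^3)$ bound of [11] but does not improve it, and for SR it is slower than Tan's quadratic algorithm. The extra factor of $n$ comes from the step size $1/(n+1)$, which keeps the total error below 1. It would be interesting to know whether larger steps, suitably scheduled, can reach the $O(n^2)$ bound for SF that Glitzner and Manlove suggest.
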